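# Exact Pinning: From Surrogate Uncertainty to Independent Label Noise in Active Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active testing selects labels using a surrogate's marginal predictions, as if its uncertainty were independent label noise. Much of that uncertainty is shared across the test pool, however, and an adaptive method might exploit the dependence. We prove an **exact pinning theorem** that limits every such method. For any joint law, a sparse random subset of the labels is exactly a mixture of independent labels, whose laws are close to the marginals whenever the other labels are weakly informative. For an i.i.d. pool of size $N$ and any Bayesian surrogate with $K$ classes, the mean squared discrepancy from the predictive marginals is $O(\sqrt{N\log K/k_*})$, on average over training sizes below $k_*$. This holds even for noiseless labels, and the rate in $N/k_*$ is optimal. As an application, we find the optimal limiting law of the absolute error among all adaptive estimators, and the optimal limiting width of uniformly valid confidence intervals. These two results assume bounded losses, a budget proportional to $N$, a locally flat learning curve and a limiting distribution of predictive variances.

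## 1 Introduction

Active testing estimates the risk of a model on a large pool from a small number of chosen labels (Farquhar et al., 2021; Kossen et al., 2021). Its methods rely on a *surrogate* for the unknown labels. Active surrogate estimators impute the missing losses with it (Kossen et al., 2022). Prediction-powered active testing (PPAT; Ashouritaklimi et al., 2026) uses it to build proposals for an unbiased control-variate estimator, and supplies asymptotic confidence intervals.

The PPAT proposal scores each point using only the predictive distribution of that point's label. This is natural if the labels are independent, and classical optimality theory covers that case. In many benchmarks, however, the label is almost a deterministic function of the input. The surrogate is uncertain because it has not learned this function, so its errors at different points are dependent. An efficiency bound based on the true label noise is then close to zero. *How much could a method gain by exploiting the full joint distribution of the labels?*

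We address this with a structural result that does not depend on the estimator or the objective. Suppose the pool is an i.i.d. sample, and that further training data, in an amount much larger than the pool, would change the surrogate's predictions only slightly. We construct side information given which the pool labels are **exactly independent** and keep almost all of their predictive uncertainty (Theorems 3.1 and 3.2). Side information can only help a method, so every lower bound for independent labels yields a lower bound for the original problem. With a fixed number of classes, the condition holds for every prior at most training sizes, once these range far beyond the pool size.

We then apply this reduction in the asymptotic regime used for PPAT. For bounded losses with a limiting distribution of predictive variances, we determine the best possible absolute error and the smallest limiting width of a uniformly valid interval (Theorem 4.1). Neither result assumes unbiasedness or restricts the acquisition rule. Both limits are reached by methods that choose all their queries in advance from marginal predictions.

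## 2 Background

Let $(X_i,Y_i)_{i\le N}$ be a test pool with $N\ge2$, taking values in standard Borel spaces. For a fixed model $f$ and loss $\mathcal L$, write $\ell_i(y)=\mathcal L(f(X_i),y)$. The target is the pool risk
$$R=\frac1N\sum_{i=1}^N\ell_i(Y_i).$$
Logarithms are natural, $I$ denotes mutual information, and $p(g)=\int g\,dp$. All proofs are in §A.

### 2.1 Surrogates and Testers

A *Bayesian surrogate* consists of a random parameter $\theta$ and label distributions $P_\theta(\cdot\mid x)$, which may be point masses. Inputs are i.i.d. and independent of $\theta$. Given $\theta$ and the inputs, labels are independent with laws $P_\theta(\cdot\mid X_i)$. Unless stated otherwise, probabilities refer to this model.

Let $D$ be a training set of $k\ge0$ further examples, and let $\pi_i$ be the law of $Y_i$ given $(D,X_i)$. For a new example $(X,Y)$ and a set $D'$ of $s$ additional examples, define
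$$I_{k,s}=I(Y;D'\mid D,X).$$
This is the expected improvement in predictive log loss from $s$ more random labels.

A *tester* sees $D$, the pool inputs and an independent random seed. It queries at most $M$ pool labels, choosing each query from everything seen so far, and returns an estimate or an interval. Its *transcript* consists of the seed, the queries and their answers. A tester may ignore $D$, so our lower bounds also cover methods without training data.

> **Definition 2.1 (Noise representation).** A *noise representation* is a family of random probability measures $p_1,\dots,p_N$, possibly on an enlarged probability space, such that given $(D,X_{1:N},p_{1:N})$ the pool labels are independent with $Y_i\sim p_i$. Its *discrepancy* is
> $$\Delta(p)=\sup_g\frac1N\sum_{i=1}^N\mathbb E\big[(p_i(g_i)-\pi_i(g_i))^2\big],\qquad g_i=g(D,X_i,\cdot),$$
> where $g$ ranges over measurable functions with values in $[0,1]$.

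The choice $p_i=P_\theta(\cdot\mid X_i)$ is always a noise representation, but it discards all uncertainty about $\theta$. We want one with small discrepancy.

### 2.2 Approximate Independence

Pinning lemmas show that conditioning on random coordinates makes the remaining ones approximately independent (Montanari, 2008; Raghavendra and Tan, 2012; Austin, 2020). Approximations of this kind do not control risk estimation.

To see why, let $Y$ be uniform on
$$\Big\{y\in\{-1,1\}^N:\ \Big|\sum_iy_i\Big|\le N^{1/4}\Big\}.\tag{1}$$
This law has relative entropy only $O(\log N)$ with respect to independent signs, and $I(Y_j;Y_{-j})=O(N^{-1/4})$. Yet the sum is known to within $N^{1/4}$ without a single query, whereas independent signs fluctuate on the scale $N^{1/2}$. Moreover, a product measure supported on (1) has at most $N^{1/4}$ non-constant coordinates. Weak dependence alone therefore gives no useful exact decomposition.

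## 3 Exact Pinning

### 3.1 Random Subsets of Arbitrary Labels

Our main result is that the obstruction in (1), and every other one, disappears on a sparse random subset.

> **Theorem 3.1 (Exact pinning).** Let $Y_1,\dots,Y_n$ have an arbitrary joint law on standard Borel spaces, with marginals $\pi_j$, and put $\iota_j=I(Y_j;Y_{-j})$. Let $W$ be an independent uniformly random $N$-subset of $[n]$, where $2\le N\le n$, and put $q=(N-1)/(n-1)$. There are random probability measures $(p_j)_{j\in W}$ with the following properties.
>
> 1. *(Exact independence.)* Given $W$ and $(p_j)_{j\in W}$, the variables $(Y_j)_{j\in W}$ are independent with $Y_j\sim p_j$.
> 2. *(Small discrepancy.)* For every $j$ and every measurable $g$ with values in $[0,1]$,
> $$\mathbb E\big[(p_j(g)-\pi_j(g))^2\mid j\in W\big]\le\frac{\iota_j+q}{2}.$$
> 3. *(Finite label sets.)* If $Y_j$ takes at most $K$ values, then
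> $$\mathbb E\big[\mathrm{KL}(p_j\|\pi_j)\mid j\in W\big]\le\iota_j+\log\big(1+2(K-1)q\big).$$

*Proof.* See §A.1.

Part 3 says that each independent label keeps, on average, the leave-one-out entropy $H(Y_j\mid Y_{-j})$ up to a loss of $\log(1+2(K-1)q)$.

The proof applies importance weighting to information. We pass through the labels in order and discard those outside $W$. Each selected label is hidden among about $1/q$ independent copies drawn from its conditional law, and only their empirical distribution is revealed. Given this distribution, the label is an independent draw from it.

The copies reveal at most about $1/q$ times as much about any later label as the original did. They are made only with probability about $q$. The expected information about each later label therefore never increases.

### 3.2 The Test Pool

An i.i.d. pool can be viewed as a random subset of a larger sample that is never collected. This gives the following.

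> **Theorem 3.2 (Surrogate uncertainty as label noise).** For every Bayesian surrogate, every $k\ge0$ and every $s\ge N$, there is a noise representation $p^{(k)}$ with
> $$\Delta(p^{(k)})\le\frac12\Big(I_{k,s}+\frac Ns\Big).\tag{2}$$
> If $I(Y;\theta\mid X)\le\Lambda$ for some $\Lambda\in(0,\infty)$ and $k_*\ge N\Lambda$, then the choice $s=\lceil\sqrt{Nk_*/\Lambda}\,\rceil$ gives
> $$\frac1{k_*}\sum_{k=0}^{k_*-1}\Delta(p^{(k)})\le2\sqrt{\frac{N\Lambda}{k_*}}.\tag{3}$$

*Proof.* See §A.2.

With $K$ classes we can always take $\Lambda=\log K$. For Gaussian process regression with prior variance at most one and noise variance $\rho^2>0$, we can take $\Lambda=\frac12\log(1+\rho^{-2})$. The dimensions of the input and of $\theta$ do not enter.

Theorem 3.2 is a reduction for all pool-based decision problems. The expected cost of any tester equals the average, over $(D,X_{1:N},p)$, of its expected cost on independent labels with laws $p_i$. This identity has no error term, whatever the cost and however adaptive the tester. Requirements imposed on every fixed pool, such as unbiasedness or coverage, continue to hold under each product law.

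For classification, the independent laws can be prescribed in advance outside a small set of points.

> **Corollary 3.3 (Prescribed marginals).** Suppose there are $K$ classes, $s\ge N$ and $0<\eta\le1/K$. Let $\pi_i^\eta$ be $\pi_i$ conditioned on the classes of probability at least $\eta$, and put $\Xi=I_{k,s}+\log(1+2(K-1)N/s)$. There is a random set $F\subseteq[N]$ with
> $$\mathbb E|F|\le N\big(K\eta+\sqrt{2\Xi/\eta}\big)$$
> such that, given $(D,X_{1:N},F,Y_F)$, the labels outside $F$ are independent with laws $\pi_i^\eta$.

*Proof.* See §A.2.

The exceptional labels can thus be generated first, and all the others are then fresh independent draws. This is stronger than a coupling that edits a few independent labels after seeing them. Such edits can produce (1).

### 3.3 Tightness

The dependence on $N/k_*$ in (3) cannot be improved, even for noiseless linear classification.

> **Proposition 3.4 (Random halfspaces).** Let $k_*\ge N\ge2$ and $d=3k_*$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, let $X$ be standard normal in $\mathbb R^d$, and let $Y=\operatorname{sign}\langle\theta,X\rangle$. For every $k\le k_*$, every noise representation satisfies
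> $$\Delta(p)\ge\frac1{3072}\sqrt{\frac N{k_*}}.$$

*Proof.* See §A.3.

In particular, the discrepancy need not vanish when the training set and the pool have comparable sizes.

## 4 Asymptotic Limits for Estimators and Confidence Intervals

We now let $N\to\infty$, allowing the surrogate, $f$, $k$ and $M$ to depend on $N$. Let $\mu_i$ and $\sigma_i$ be the mean and standard deviation of $\ell_i$ under $\pi_i$. We assume:

- **(A1)** Losses lie in $[0,1]$, and $N/M\to\alpha\in(1,\infty)$.
- **(A2)** There is a sequence $s$ with $N/s\to0$ and $I_{k,s}\to0$.
- **(A3)** The empirical distribution of $\sigma_1,\dots,\sigma_N$ converges weakly, in probability, to a fixed law. We write $\sigma$ for a variable with this law.

Assumption (A2) says that the learning curve is locally flat. If $\Lambda$ is bounded and $k_*/N\to\infty$, it holds for all but a vanishing fraction of training sizes $k<k_*$, by (6) below and Markov's inequality.

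Define
$$V_0=\inf_a\mathbb E\big[(1-a(\sigma))\sigma^2\big],\qquad V_1=\inf_a\mathbb E\Big[\Big(\frac1{a(\sigma)}-1\Big)\sigma^2\Big],\tag{4}$$
where $a:[0,1]\to(0,1]$ ranges over measurable functions with $\mathbb E\,a(\sigma)\le1/\alpha$.

Fix $\delta\in(0,1)$. We call intervals *uniformly valid* if, over the tester's seed, they cover $R$ with probability at least $1-\delta-o(1)$, uniformly over fixed training sets and fixed labelled pools. Let $Z$ be standard normal, with quantiles $z_\beta$.

> **Theorem 4.1 (Limits of active testing).** Assume (A1)–(A3), and consider testers with budget $M$.
>
> 1. *(Arbitrary estimators.)* For every sequence of estimators and every $w>0$,
> $$\limsup_N\mathbb P\big(\sqrt N|\widehat R-R|\le w\big)\le\mathbb P\big(\sqrt{V_0}\,|Z|\le w\big).$$
> 2. *(Valid intervals.)* If uniformly valid intervals have half-width at most $w/\sqrt N$ with probability tending to one, then $w\ge z_{1-\delta/2}\sqrt{V_1}$.
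> 3. *(Attainment.)* Such intervals exist for every $w>z_{1-\delta/2}\sqrt{V_1}$. If also $s\le k$ and $I_{k-s,s}\to0$, there are estimators with $\sqrt N|\widehat R-R|\Rightarrow\sqrt{V_0}\,|Z|$. In both cases, all queries are chosen before any pool label is seen.

*Proof.* See §A.4–A.5.

Both constants are positive as soon as $\mathbb P(\sigma>0)>1/\alpha$, even if the labels are deterministic given $\theta$.

The two limits correspond to the two existing families of methods. The optimal estimator labels the most uncertain points and imputes the rest, with a calibration term from the training set. The optimal intervals use a prediction-powered estimator with proxy loss $\mu_i$ and independent queries. Their query probabilities are approximately proportional to $\sigma_i$, capped at one. Under the theorem's assumptions, lookahead, surrogate updates and joint modelling cannot improve either limit.

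## 5 Related Work

**Active testing and efficiency bounds.** Our starting point is PPAT (Ashouritaklimi et al., 2026), which derives myopic proposals and a central limit theorem for one family of estimators. Wu et al. (2026) study a related procedure with online updates, and examine empirically when the updates help. The functional $V_1$ is the bound of Godambe and Joshi (1965) for unbiased estimation with independent outcomes; Aronow and Lopatto (2026) give a recent minimax version. The estimator in our intervals is the difference estimator of Cassel et al. (1976), used for active inference by Zrnic and Candès (2024). Once the labels are independent, our proof of Theorem 4.1 follows the local perturbation method of Hájek (1972), which Armstrong (2022) applies to adaptive designs. Theorem 3.2 makes this method available when there is no label noise to perturb.

**Mixtures of product measures.** The averaging over training sizes in (3) is the telescoping argument of Montanari (2008) and Raghavendra and Tan (2012). The closest structural result we know is Theorem A of Austin (2020). It writes a law with small dual total correlation as a mixture of laws that are close to products in a transportation metric. It needs no subsampling, but its components are only approximately independent. Example (1) shows that they cannot in general be made exactly independent while keeping their entropy.

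**Other independence approximations.** Finite de Finetti theorems approximate exchangeable laws by mixtures of i.i.d. laws (Diaconis and Freedman, 1980). Applied to labelled examples with distinct inputs, their components make each label a function of its input, so no label uncertainty remains. Corollary 3.3 resembles presampling in cryptography (Unruh, 2007; Coretti et al., 2018). There, the approximation error scales as the entropy deficit times the number of queries, divided by the number of fixed coordinates. Our representation is exact even if the whole pool is queried.

## 6 Discussion

We have shown that, on a random test pool, predictive uncertainty that survives substantially more training can be realised as exactly independent label noise. This gives a general route to lower bounds for active testing, and identifies a regime in which marginal predictions suffice for optimal estimation and inference.

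The results have three limitations. Performance is averaged under the surrogate's own prior, although interval coverage is required on every pool. The pool must be randomly drawn, so deliberately structured test sets are not covered. Finally, the representation uses exact conditional distributions and is a proof device, not an algorithm. Determining the value of dependence when the training set and pool have comparable sizes remains open.

## A Mathematical Results

### A.1 Exact Pinning

We use the chain rule and data processing for mutual information, together with one standard inequality.

**Lemma A.1.** If $B_1,\dots,B_\kappa$ are i.i.d. given $(A,O)$, then $I(A;B_{1:\kappa}\mid O)\le\kappa\,I(A;B_1\mid O)$.

*Proof.* Let $\nu$ and $\bar\nu$ be the laws of $B_1$ given $(A,O)$ and given $O$. The left side is the minimum of $\mathbb E\,\mathrm{KL}(\nu^{\otimes\kappa}\|Q)$ over laws $Q$ depending only on $O$. The choice $Q=\bar\nu^{\otimes\kappa}$ gives the right side. ∎

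*Proof of Theorem 3.1.*

**Construction.** Fix a value $w$ of $W$. Write $p_{<t}=(p_i:i\in w,\ i<t)$ and $Y_{>t}=(Y_{t+1},\dots,Y_n)$. The latter includes labels outside $w$. Let $r_t=N-|w\cap[t-1]|$ be the number of selected indices still to come at time $t$. Put
$$\kappa_t=\Big\lfloor\frac{n-t}{r_t-1}\Big\rfloor\ \text{ if }r_t\ge2,\qquad\kappa_t=\infty\ \text{ if }r_t=1.$$
Since $r_t\le n-t+1$, we have $\kappa_t\ge1$.

Process the indices $t\in w$ in increasing order. Let $\nu_t$ be the conditional law of $Y_t$ given $(p_{<t},Y_{>t})$.

- If $\kappa_t=\infty$, set $p_t=\nu_t$.
- Otherwise, use fresh randomness to draw $\kappa_t-1$ independent points from $\nu_t$. Let $p_t$ be the empirical distribution of these points together with $Y_t$.

In the second case, all $\kappa_t$ points are i.i.d. from $\nu_t$ given $(p_{<t},Y_{>t})$. Note also that the law of $(Y,p_{<t})$ depends on $w$ only through $w\cap[t-1]$.

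**Independence.** For $t\in w$, the law of $Y_t$ given $(p_{\le t},Y_{>t})$ is $p_t$. For finite $\kappa_t$, this holds because the first point of an i.i.d. sample, given the empirical distribution, has that distribution. For $\kappa_t=\infty$, it is the definition of $\nu_t$.

The later measures $p_{>t}$ are functions of $(p_{\le t},Y_{>t})$ and fresh randomness. Hence the law of $Y_t$ given all the measures and $Y_{>t}$ is still $p_t$. Factorising the conditional law of $Y_w$ from the largest index to the smallest proves part 1.

**Information.** We claim that
$$\mathbb E\big[\mathrm{KL}(\nu_j\|\pi_j)\mid j\in W\big]\le\iota_j.\tag{5}$$
For fixed $w\ni j$ and $t\le j$, let
$$J_t=I\big(Y_j;\ p_{<t},\,(Y_u)_{u\ge t,\,u\ne j}\big).$$
This is a function of $w\cap[t-1]$. We have $J_1=\iota_j$ and $J_j=\mathbb E[\mathrm{KL}(\nu_j\|\pi_j)\mid W=w]$.

For $t<j$, set
$$O_t=\big(p_{<t},(Y_u)_{u>t,\,u\ne j}\big),\qquad a_t=I(Y_j;O_t),\qquad b_t=I(Y_j;Y_t\mid O_t).$$
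The numbers $a_t,b_t$ also depend only on $w\cap[t-1]$, and the chain rule gives $J_t=a_t+b_t$.

If $t\notin w$, then $J_{t+1}=a_t$. If $t\in w$, then $r_t\ge2$ because $j\in w$. The points defining $p_t$ are i.i.d. given $(Y_j,O_t)$, so data processing and Lemma A.1 give
$$J_{t+1}=a_t+I(Y_j;p_t\mid O_t)\le a_t+\kappa_tb_t.$$

Given $j\in W$ and $W\cap[t-1]$, the other $r_t-1$ remaining elements of $W$ form a uniform subset of $\{t,\dots,n\}\setminus\{j\}$. Thus $t\in W$ with probability $(r_t-1)/(n-t)$. This is zero if $r_t=1$ and at most $1/\kappa_t$ otherwise. Consequently,
$$\mathbb E\big[J_{t+1}\mid j\in W,\ W\cap[t-1]\big]\le a_t+b_t=J_t.$$
Iterating proves (5).

**Sampling error.** For $j\in W$ with $j<n$, the inequality $\lfloor x\rfloor\ge x/2$ for $x\ge1$ gives
$$\frac1{\kappa_j}\le\frac{2\,|W\cap\{j+1,\dots,n\}|}{n-j}.$$
If $n\in W$, then $\kappa_n=\infty$. Hence $\mathbb E[1/\kappa_j\mid j\in W]\le2q$ for every $j$.

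Given $(W,\nu_j)$, the variable $p_j(g)$ has mean $\nu_j(g)$ and variance at most $1/(4\kappa_j)$. Pinsker's inequality gives $(\nu_j(g)-\pi_j(g))^2\le\frac12\mathrm{KL}(\nu_j\|\pi_j)$. Adding the two contributions and using (5) proves part 2.

For part 3, condition throughout on $j\in W$. Since $p_j$ has conditional mean $\nu_j$,
$$\mathbb E\,\mathrm{KL}(p_j\|\pi_j)=\mathbb E\,\mathrm{KL}(\nu_j\|\pi_j)+\mathbb E\,\mathrm{KL}(p_j\|\nu_j).$$
We have $\mathrm{KL}\le\log(1+\chi^2)$ and $\mathbb E[\chi^2(p_j\|\nu_j)\mid W,\nu_j]\le(K-1)/\kappa_j$. Jensen's inequality and (5) finish the proof. ∎

### A.2 The Test Pool

*Proof of Theorem 3.2.* Draw $n=s+1$ new examples and an independent uniform $N$-subset $W$. Jointly with $(\theta,D)$, the examples indexed by $W$ have the law of the test pool.

Run the construction of §A.1 with every conditional law also conditioned on $D$ and the $n$ inputs. Given these variables, $W$ and $p$, the pool labels have law $\bigotimes_ip_i$. This law depends only on $p$. We may therefore drop $W$ and the unused inputs from the conditioning, and we obtain a noise representation.

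The other inputs are independent of $(D,X_j,Y_j)$. Thus the conditional marginals are the predictive distributions, and $\mathbb E\,\iota_j=I_{k,s}$. Averaging part 2 of Theorem 3.1 over $j$ gives (2). With $K$ classes, part 3 likewise gives $N^{-1}\sum_i\mathbb E\,\mathrm{KL}(p_i\|\pi_i)\le\Xi$.

The sequence $I_{0,k}$ is nondecreasing and, by data processing, bounded by $\Lambda$. Since $I_{k,s}=I_{0,k+s}-I_{0,k}$, telescoping gives
$$\sum_{k=0}^{k_*-1}I_{k,s}\le s\Lambda.\tag{6}$$
The stated choice of $s$ is at least $N$. It bounds the left side of (3) by $\sqrt{N\Lambda/k_*}+\Lambda/(2k_*)$, which is at most $2\sqrt{N\Lambda/k_*}$. ∎

*Proof of Corollary 3.3.* Use the representation just constructed, and put
$$e_i=\max_{y:\,\pi_i(y)\ge\eta}\big(1-p_i(y)/\pi_i(y)\big)_+.$$
The inequality $u\log u-u+1\ge(1-u)_+^2/2$ gives $\eta e_i^2/2\le\mathrm{KL}(p_i\|\pi_i)$. Also $p_i\ge c_i\pi_i^\eta$, where
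$$c_i=(1-e_i)\,\pi_i\{y:\pi_i(y)\ge\eta\}\ge1-e_i-K\eta.$$

Independently for each $i$, leave $i$ out of $F$ with probability $c_i\pi_i^\eta(Y_i)/p_i(Y_i)$. Given $(D,X_{1:N},p)$, the pairs $(Y_i,\mathbf 1\{i\in F\})$ are independent, and the event $\{i\notin F,\ Y_i=y\}$ has probability $c_i\pi_i^\eta(y)$.

After further conditioning on $(F,Y_F)$, the remaining labels therefore have law $\bigotimes_{i\notin F}\pi_i^\eta$, which does not involve $p$. Finally, $\mathbb E|F|=\sum_i\mathbb E(1-c_i)$, and Cauchy–Schwarz gives the stated bound. ∎

### A.3 Tightness

*Proof of Proposition 3.4.* Let $u_i$ be the mean of $p_i$, and define the positive semidefinite matrix
$$\Gamma=\mathbb E\big[\operatorname{Cov}(u\mid D,X_{1:N})\mid X_{1:N}\big].$$
The labels are signs, so $\mathbb E\operatorname{tr}\Gamma=4N\Delta(p)$. By conditional independence, $\Gamma_{ij}=C(X_i,X_j)$ for $i\ne j$, where
$$C(x,x')=\mathbb E\operatorname{Cov}\big(\operatorname{sign}\langle\theta,x\rangle,\operatorname{sign}\langle\theta,x'\rangle\mid D\big).$$

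Let $B$ be $\Gamma$ with its diagonal set to zero. Let $G$ have zero diagonal and off-diagonal entries $\langle X_i,X_j\rangle$. For random symmetric matrices, write $\|A\|_r=(\mathbb E\operatorname{tr}|A|^r)^{1/r}$. The triangle inequality gives $\|B\|_1\le8N\Delta(p)$. Hölder's inequality and interpolation give
$$\big(\mathbb E\operatorname{tr}BG\big)^2\le\|B\|_{4/3}^2\,\|G\|_4^2\le\|B\|_1\,\|B\|_2\,\|G\|_4^2.\tag{7}$$
We bound the other three quantities in turn.

First, let $C_0$ be the prior covariance kernel. Both $C$ and $C_0-C$ are positive semidefinite, so the Hilbert–Schmidt norm of $C$ is at most that of $C_0$. By the arcsine formula for random hyperplanes, $|C_0(x,x')|$ is at most the absolute cosine of the angle between $x$ and $x'$. This cosine has mean square $1/d$. Hence $\|B\|_2\le N/\sqrt d$.

Second, expand $\operatorname{tr}G^4$ over closed walks. Walks with four, three and two distinct vertices have expectations $d$, $d^2+2d$ and $3(d^2+2d)$, respectively. Since $2\le N\le d$,
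$$\|G\|_4^4\le N^4d+6N^3d^2+9N^2d^2\le12N^3d^2.$$

Third, put $\bar\theta=\mathbb E[\theta\mid D]$. The uniform law on the sphere satisfies $\mathbb Ee^{\langle b,\theta\rangle}\le e^{|b|^2/(2d)}$. By the variational formula for relative entropy, the posterior has divergence at least $d|\bar\theta|^2/2$ from the prior. As $I(\theta;D)\le k\log2$, we obtain $\mathbb E|\bar\theta|^2\le2k\log2/d\le1/2$.

Now $\mathbb E[X\operatorname{sign}\langle\theta,X\rangle\mid\theta]=(\mathbb E|Z|)\,\theta$ and $(\mathbb E|Z|)^2\ge1/2$. Therefore
$$\mathbb E\operatorname{tr}BG=N(N-1)(\mathbb E|Z|)^2\big(1-\mathbb E|\bar\theta|^2\big)\ge N^2/8.$$

Substituting into (7) gives $\|B\|_1\ge N^{3/2}/(64\sqrt{12d})$. With $d=3k_*$ and $\|B\|_1\le8N\Delta(p)$, this is the claim. ∎

### A.4 Lower Bounds

Both problems in (4) are convex and strictly feasible. Lagrange duality, with multiplier $t^2$, gives
$$V_0=\sup_{t>0}\Big\{\mathbb E\min(\sigma^2,t^2)-\frac{t^2}{\alpha}\Big\},\qquad V_1=\sup_{t>0}\Big\{\mathbb E\,h_t(\sigma)-\frac{t^2}{\alpha}\Big\},\tag{8}$$
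where $h_t(x)=t^2-(t-x)_+^2$. Each is positive exactly when $\mathbb P(\sigma>0)>1/\alpha$. We assume this, since parts 1 and 2 of Theorem 4.1 are otherwise trivial.

Take the representation in (2), so that $\Delta(p)\to0$ by (A2). Write
$$\mathcal G=(D,X_{1:N},p),\qquad\xi_i=\ell_i(Y_i)-p_i(\ell_i),\qquad\tau_i^2=\operatorname{Var}_{p_i}(\ell_i).$$
Applying the discrepancy bound to $\ell_i$ and $\ell_i^2$ gives $N^{-1}\sum_i\mathbb E|\tau_i^2-\sigma_i^2|\to0$. Thus (A3) also holds for the $\tau_i$.

Let $T$ be the queried set and $U$ its complement. By induction over the queries, the labels in $U$ remain independent with laws $p_i$ given $\mathcal G$ and the transcript.

We use the Berry–Esseen theorem in the following form. A sum of independent centred variables, each bounded by $b$ and with total variance $v$, is within Kolmogorov distance $b/\sqrt v$ of $\mathcal N(0,v)$.

*Proof of Theorem 4.1, part 1.* Given $\mathcal G$ and the transcript, $\sqrt N(R-\widehat R)$ is a constant plus $N^{-1/2}\sum_{i\in U}\xi_i$. For every $t$, its variance satisfies
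$$v_U:=\frac1N\sum_{i\in U}\tau_i^2\ge\frac1N\sum_{i=1}^N\min(\tau_i^2,t^2)-\frac{t^2M}{N}.\tag{9}$$
By (8), for every $\varepsilon>0$ we have $v_U\ge V_0-\varepsilon$ with probability tending to one. Apply Berry–Esseen, and use the fact that a normal law of given variance puts the most mass on $[-w,w]$ when centred. Letting $\varepsilon\downarrow0$ proves the claim. ∎

*Proof of Theorem 4.1, part 2.* We perturb the independent laws slightly and bound the posterior variance of $R$ under the perturbation.

**Perturbation.** Fix $t>0$, $\varepsilon\in(0,1)$ and $A>0$. Choose an integer $H\ge1$ with $t(1-\varepsilon)^H\le\varepsilon$, and define the strata
$$B_j=\{i:t(1-\varepsilon)^j<\tau_i\le t(1-\varepsilon)^{j-1}\},\qquad j=1,\dots,H.$$
Let $\psi_i$ be the log moment generating function of $\xi_i$ under $p_i$. Since the losses lie in $[0,1]$, we have $0\le\psi_i(x)\le x^2/8$ and $|\psi_i'''|\le1$.

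Define a law $\mathbb Q$ as follows. Keep the laws of $\mathcal G$ and the seed, and independently draw $u_1,\dots,u_H$ from $\mathcal N(0,A^2)$. Given these variables, draw the labels independently. For $i\in B_j$, use the density
$$\exp\big(u_j\xi_i/\sqrt N-\psi_i(u_j/\sqrt N)\big)$$
with respect to $p_i$. For all other $i$, use $p_i$.

For fixed $u$, the likelihood ratio has second moment at most $e^{|u|^2/2}$ under $\mathbb P$. For any event $E$ determined by the data and seed, and any $b>0$, Cauchy–Schwarz gives
$$\mathbb Q(E)\le\mathbb Q(|u|>b)+e^{b^2/4}\sqrt{\mathbb P(E)}.$$
The same bound holds for events that also depend on $p$. Hence $\mathbb P(E_N)\to0$ implies $\mathbb Q(E_N)\to0$, and the half-width bound continues to hold under $\mathbb Q$. By uniform validity, the midpoint $\widehat R$ of the interval satisfies
$$\liminf_N\mathbb Q\big(\sqrt N|\widehat R-R|\le w\big)\ge1-\delta.\tag{10}$$

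**Posterior normality.** Put
$$S_j=\frac1{\sqrt N}\sum_{i\in T\cap B_j}\xi_i,\qquad v_j=\frac1N\sum_{i\in T\cap B_j}\tau_i^2,\qquad v_j'=\frac1N\sum_{i\in U\cap B_j}\tau_i^2.$$
Whatever the acquisition rule, the density of $u$ given $\mathcal G$ and the transcript is proportional to
$$\exp\Big(\sum_j\big[u_jS_j-\tfrac12(v_j+A^{-2})u_j^2\big]+r(u)\Big),\qquad|r(u)|\le\frac{|u|^3}{6\sqrt N}.$$
Let $\gamma$ be the normal law obtained by dropping $r$.

Under $\mathbb P$, each $S_j$ is a sum of martingale differences and has second moment at most one. It is therefore bounded in probability under $\mathbb Q$ too. Thus $\gamma$ gives mass $1-o_{\mathbb Q}(1)$ to the ball $|u|\le N^{1/12}$. So does the true posterior, because its expected mass there is the prior mass. On this ball $r\to0$ uniformly. The total variation distance between the posterior and $\gamma$ is therefore $o_{\mathbb Q}(1)$.

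Given also $u$, the sum $N^{-1/2}\sum_{i\in U}\xi_i$ has independent terms. Its mean is $\sum_ju_jv_j'+O(|u|^2/\sqrt N)$ and its variance is $v_U+O(|u|/\sqrt N)$. By (9), $v_U\ge V_0/2$ with $\mathbb Q$-probability tending to one.

Apply Berry–Esseen on the ball and integrate over $u$. The law of $\sqrt NR$ given $\mathcal G$ and the transcript is then within Kolmogorov distance $o_{\mathbb Q}(1)$ of a normal law with variance
$$v_*=v_U+\sum_{j=1}^H\frac{(v_j')^2}{v_j+A^{-2}}.$$

**The variance bound.** Let $c_j=(1-\varepsilon)^{1-j}-1$. The inequality $x^2/y\ge2cx-c^2y$ gives
$$v_*+\frac{t^2|T|}{N}\ge v_U+\frac{t^2|T|}{N}+\sum_j\big(2c_jv_j'-c_j^2v_j\big)-A^{-2}\sum_jc_j^2.$$
Apart from its last term, the right side is an average of the following contributions.

- A labelled point in $B_j$ contributes $t^2-c_j^2\tau_i^2\ge h_t(\tau_i)$, since $0\le c_j\tau_i\le t-\tau_i$.
- An unlabelled point in $B_j$ contributes $(1+2c_j)\tau_i^2\ge2t(1-\varepsilon)\tau_i-\tau_i^2\ge h_t(\tau_i)-2t\varepsilon$.
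- A point with $\tau_i>t$ contributes at least $t^2=h_t(\tau_i)$.
- Any other point has $\tau_i\le\varepsilon$ and contributes at least $0\ge h_t(\tau_i)-2t\varepsilon$.

Hence
$$v_*\ge\frac1N\sum_ih_t(\tau_i)-\frac{t^2M}{N}-2t\varepsilon-A^{-2}\sum_jc_j^2.$$

Let $0<V<V_1$. Using (8), choose $t$, then $\varepsilon$, then $A$, so that $v_*\ge V$ with $\mathbb Q$-probability tending to one. Posterior normality and (10) give $1-\delta\le\mathbb P(\sqrt V|Z|\le w)$. Letting $V\uparrow V_1$ completes the proof. ∎

### A.5 Attainment

*Proof of Theorem 4.1, part 3.* In either problem in (4), we can come within any $\varepsilon>0$ of the infimum with a continuous $a$ that is bounded away from zero and has $\mathbb E\,a(\sigma)<1/\alpha$. To do so, mix a nearly optimal function with a small amount of the constant $1/(2\alpha)$, and then approximate it in $L^1$ by continuous functions with the same bounds.

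In both constructions below, the tester makes no queries and returns a default answer if the proposed set has more than $M$ points.

**Intervals.** Take such an $a$ for $V_1$, and fix $\beta$ with $\mathbb E\,a(\sigma)<\beta<1/\alpha$. Put
$$a_i=a(\sigma_i)\min\Big(1,\frac{\beta N}{\sum_la(\sigma_l)}\Big),$$
and draw independent query indicators $J_i\sim\mathrm{Bernoulli}(a_i)$. The $a_i$ are uniformly bounded below. The budget is exceeded with probability $o(1)$, uniformly over pools.

With $r_i=\ell_i(Y_i)-\mu_i$, define
$$\widehat R=\frac1N\sum_i\Big(\mu_i+\frac{J_ir_i}{a_i}\Big),\qquad\widehat v=\frac1N\sum_i\frac{J_i(1-a_i)r_i^2}{a_i^2},$$
and report $\widehat R\pm z_{1-\delta/2}\sqrt{(\widehat v+\varepsilon)/N}$.

On a fixed pool, $\sqrt N(\widehat R-R)$ is a sum of independent centred terms of size $O(N^{-1/2})$. Its variance is $v=N^{-1}\sum_i(1/a_i-1)r_i^2$, and $\widehat v-v\to0$ in probability, uniformly over pools. Uniform validity follows from Berry–Esseen when $v\ge N^{-1/2}$, and from Chebyshev's inequality otherwise.

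Under the surrogate and given $\mathcal G$, the quantity $v$ is an average of bounded independent variables. The discrepancy bound for $(\ell_i-\mu_i)^2$, together with (A3), gives
$$v\to\mathbb E\big[(1/a(\sigma)-1)\sigma^2\big]\le V_1+\varepsilon$$
in probability. Taking $\varepsilon$ small gives the required half-width.

**Estimators.** Take such an $a$ for $V_0$. Let $\mu'$ and $\sigma'$ be the predictive mean and standard deviation of the loss given only the first $k-s$ training examples. Since $I_{k-s,s}\to0$, Pinsker's inequality shows that (A3) also holds for the $\sigma_i'$.

Let $r'$ denote the loss minus $\mu'$, and let $\mathcal C$ index the last $s$ training examples. Draw independent $J_i\sim\mathrm{Bernoulli}(a(\sigma_i'))$ and put
$$\widetilde R=\frac1N\sum_{i=1}^N(\mu_i'+J_ir_i')+\frac1s\sum_{l\in\mathcal C}\big(1-a(\sigma_l')\big)r_l'.$$
The tester can return $\widetilde R$ within its budget with probability tending to one.

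Given $\theta$ and the first $k-s$ examples, $R-\widetilde R$ is the difference of two independent sample averages with the same mean. Therefore
$$N\,\mathbb E(\widetilde R-R)^2\le\mathbb E\big[(1-a(\sigma_1'))(\sigma_1')^2\big]+\frac Ns\le V_0+\varepsilon+o(1).$$

Let $\varepsilon\downarrow0$ sufficiently slowly with $N$. The errors $\sqrt N|\widehat R-R|$ are then tight, and every subsequential limit has second moment at most $V_0$. By part 1, every such limit stochastically dominates $\sqrt{V_0}\,|Z|$, whose second moment is $V_0$. The two laws must therefore coincide. ∎
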